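# Convergence of D-IPFP in OWL Ontologies: A Counterexample, a Repair, and a Tree Case

Claude

*Autonomous unpublished manuscript*

*Abstract*-- Ding, Peng and Pan introduced D-IPFP to build the probability tables of a Bayesian network translated from an OWL ontology. Their main theorem says that, on consistent and complete input, it converges to the I-projection of the initial distribution. We show that this theorem is false: on an ontology with six classes, D-IPFP can cycle forever although the constraints have a unique solution that the network can represent. We then give short proofs of two replacements. 1) If one soft control node per constraint compensates for the normalization of the tables, the distribution conditioned on the control nodes converges to the I-projection for every consistent input. 2) Unmodified D-IPFP has the same property when each class has at most one parent, each logical relation is confined to the roots or to one class and its children, and each class has a prescribed probability, given its parent, strictly between 0 and 1.

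*Index Terms*-- Bayesian Networks, Convergence, I-projection, IPFP, Ontology.

## I. INTRODUCTION AND MOTIVATION

An OWL taxonomy records which classes contain, exclude or cover one another. Ding, Peng and Pan [1] attach probabilities to such a taxonomy and translate it into a Bayesian network (BN). The conditional probability tables (CPTs) are fitted by D-IPFP, a variant of the iterative proportional fitting procedure (IPFP) that changes one table at a time.

Their convergence theorem has no proof at full strength, because it is false (Theorem 1). Either the procedure or the hypotheses must change. Theorem 2 changes the procedure and obtains the claimed limit for all consistent inputs. Theorem 3 keeps the procedure and restricts the ontology and its constraints. The only information-theoretic result we quote is Pinsker's inequality.

### A. The Translated Network

Each class is a *regular node* $V_i\in\{0,1\}$ whose parent set $\pi_i$ consists of its declared superclasses. An intersection is a child of its operands, and a union is a parent of its operands. Complement, equivalence and disjointness add no arcs between classes. Every logical relation also has a *control node*, which is true exactly when the relation holds. The event that all control nodes are true is written $CT$.

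The CPT $\theta_i(v\mid s)$ of $V_i$, where $s$ is a state of $\pi_i$, respects subclassing: $V_i$ is false whenever a parent is false. Its one free entry is $p_i=\theta_i(1\mid\text{all parents true})$, which initially is any number in $(0,1)$ [1, Sec. IV.E]. Write $w_i=\operatorname{odds}(p_i)=p_i/(1-p_i)$.

Let $S$ be the set of assignments to the regular nodes that obey all subclass axioms and logical relations. We assume $S\neq\emptyset$. The distribution of the regular nodes given $CT$ is

$$q(x)\;\propto\;\prod_i\theta_i(x_i\mid x_{\pi_i}),\qquad x\in S. \tag{1}$$

### B. D-IPFP and Its Claimed Convergence

The input consists of $m$ constraints $R_i(V_i\mid L_i)$ with $L_i\subseteq\pi_i$. A distribution $P$ *satisfies* $R_i$ if $P(v,l)=R_i(v\mid l)P(l)$ for all states $v$ of $V_i$ and $l$ of $L_i$. A false parent forces $V_i=0$, so $R_i$ is specified by $r_i=R_i(1\mid L_i\text{ true})$. Let $\mathcal E$ be the set of distributions on $S$ satisfying every constraint. The input is *consistent* if $\mathcal E\ne\emptyset$.

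D-IPFP visits the constraints in a fixed cyclic order. At a visit to $R_i$, let $q$ be the current distribution and let $l$ denote the restriction of $s$ to $L_i$. The new table is

$$\theta_i'(v\mid s)=\frac{\theta_i(v\mid s)\rho(v,l)}{N(s)},\quad\text{where}\quad \rho(v,l)=\frac{R_i(v\mid l)}{q(v\mid l)},\quad N(s)=\sum_v\theta_i(v\mid s)\rho(v,l). \tag{2}$$

We put $\rho(v,l)=0$ if $q(v,l)=0$, and leave a row unchanged if $N(s)=0$. When the probabilities involved lie in $(0,1)$, rule (2) reads

$$w_i'=t\,w_i,\qquad t=\frac{\operatorname{odds}(r_i)}{\operatorname{odds}\big(q(V_i=1\mid L_i\text{ true})\big)}. \tag{3}$$

If $L_i=\pi_i$, the denominator of $t$ is proportional to $w_i$ by (1). *The step then selects the unique value of $w_i$ that satisfies $R_i$.*

Let $q_k$ be the distribution (1) after $k$ steps. The theorem of [1, Secs. IV.C–D] asserts that, for consistent and complete input, $q_k$ converges to the member of $\mathcal E$ that minimizes the Kullback–Leibler divergence $I(\,\cdot\,\|q_0)$. The word "complete" is not defined there. It could mean that every class carries a constraint, or that $\mathcal E$ has only one member. Our main counterexample meets both conditions.

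Section II gives the counterexamples. Section III repairs the procedure and proves its convergence. Section IV treats the original procedure on trees, and Section V closes with related work.

## II. TESTING THE CONVERGENCE CLAIM

### A. An Example That Does Not Converge

**Theorem 1.** *There is an ontology with six classes, each having at most one parent and carrying one constraint with $L_i=\pi_i$ and $0<r_i<1$, such that:*

1. *$\mathcal E$ has exactly one member, which is positive on $S$ and has the form (1);*
2. *for certain initial values in $(0,1)$, and an order that visits parents before children, the D-IPFP sequence $q_k$ is periodic and does not converge.*

*Proof.* Take roots $A,A',C,C'$, and subclasses $B_1,B_2$ of $A$. Declare $A'$ the complement of $A$, and $C'$ the complement of $C$. Declare the pairs $(C,A')$, $(B_1,C')$, $(B_2,C')$ and $(B_1,B_2)$ disjoint. Then $B_1\cup B_2\subseteq C\subseteq A$, and $S$ consists of the five cells

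$$A',\qquad A\setminus C,\qquad C\setminus(B_1\cup B_2),\qquad B_1,\qquad B_2 .$$

Visit the following constraints in the order listed:

$$P(C)=\tfrac{3}{640},\quad P(C')=\tfrac{637}{640},\quad P(A)=\tfrac1{66},\quad P(A')=\tfrac{65}{66},\quad P(B_1\mid A)=\tfrac1{12},\quad P(B_2\mid A)=\tfrac15 .$$

Their unique solution is $(62400,663,25,80,192)/63360$.

Write $a,c,b_1,b_2$ for the odds $w_i$ of $A,C,B_1,B_2$, and start $A'$ and $C'$ at $p_i=1/2$. The constraints on $A'$ and $C'$ already hold whenever they are visited, so these two tables never change. Formula (1) becomes

$$q\;\propto\;(z,\;1,\;c,\;cb_1,\;cb_2),\qquad z=(1+b_1)(1+b_2)/a .$$

Every positive distribution on $S$ has this form, which proves part 1.

Each of the other four steps solves its own constraint for its own parameter:

$$\begin{aligned}
C:&\quad c\leftarrow\frac{3}{637}\cdot\frac{z+1}{1+b_1+b_2},\\
A:&\quad \text{choose } a \text{ so that } z=65\,\big(1+c(1+b_1+b_2)\big),\\
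B_1:&\quad b_1\leftarrow(1+1/c+b_2)/11,\\
B_2:&\quad b_2\leftarrow(1+1/c+b_1)/4 .
\end{aligned}$$

Table 1 – Two Sweeps of D-IPFP

| After step | $c$ | $a$ | $b_1$ | $b_2$ | $z$ |
|---|---|---|---|---|---|
| (start) | 1/13 | 36/125 | 2 | 4 | 625/12 |
| $C$ | 1/28 | 36/125 | 2 | 4 | 625/12 |
| $A$ | 1/28 | 12/65 | 2 | 4 | 325/4 |
| $B_1$ | 1/28 | 12/65 | 3 | 4 | 325/3 |
| $B_2$ | 1/28 | 12/65 | 3 | 8 | 195 |
| $C$ | 1/13 | 12/65 | 3 | 8 | 195 |
| $A$ | 1/13 | 36/125 | 3 | 8 | 125 |
| $B_1$ | 1/13 | 36/125 | 2 | 8 | 375/4 |
| $B_2$ | 1/13 | 36/125 | 2 | 4 | 625/12 |

The last row of Table 1 equals the first. At the ends of successive sweeps, $q_k(A)$ therefore alternates between $2/275$ and $48/1673$. □

This locates the gap in [1]. Equation (12) there asserts $I(q_k\|q_{k-1})\to0$ by analogy with IPFP. The IPFP argument needs one distribution that satisfies all the constraints projected onto. The auxiliary constraints of [1] vary with $k$, and no such distribution is supplied. The assertion fails in Table 1.

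### B. An Example That No Tables Can Fit

Let $C$ be the intersection of roots $A$ and $B$. Require $P(A)=P(B)=1/2$ and $P(C\mid A)=3/4$. On $S=\{000,100,010,111\}$, the unique solution is $(3,1,1,3)/8$. But every distribution of the form (1) obeys

$$q(000)\,q(111)=p_C\,q(100)\,q(010)\le q(100)\,q(010).$$

The inequality passes to limits, and the solution violates it. Hence no procedure that keeps both the network and the subclass zeros in its CPTs can handle all consistent inputs.

### C. An Example With the Wrong Limit

Now let $C$ be merely a subclass of roots $A$ and $B$, and start with all $p_i=1/2$. Require $P(A)=P(B)=1/2$ and $P(C\mid A,B)=3/4$. On $S=\{000,100,010,110,111\}$, the solutions are

$$P_u=\big(u,\ \tfrac12-u,\ \tfrac12-u,\ \tfrac u4,\ \tfrac{3u}4\big),\qquad 0\le u\le\tfrac12 .$$

D-IPFP stops at $P_{1/4}$ after one sweep. With $D=\frac34\log\frac32+\frac14\log\frac12>0$,

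$$I(P_u\|q_0)=2u\log(4u)+(1-2u)\log(2-4u)+uD .$$

The derivative at $u=1/4$ is $D$, so the limit is not the minimizer.

## III. CONSTRUCTING CPTS WITH COMPENSATION

### A. Brief Introduction to I-projections

**Definition 3.1** (*I-divergence*). For distributions on a finite set, $I(P\|q)=\sum_{P(x)>0}P(x)\log\frac{P(x)}{q(x)}$, with natural logarithms. It is finite exactly when $P\ll q$, that is, when $P$ vanishes wherever $q$ does.

The map $q\mapsto I(P\|q)\in[0,\infty]$ is continuous. Pinsker's inequality [2] states that $I(P\|q)\ge\frac12\|P-q\|^2$, where $\|\cdot\|$ is the $\ell_1$ norm.

**Definition 3.2** (*I-projection*). An I-projection of $q_0$ on a set $\mathcal F$ is a minimizer of $I(P\|q_0)$ over $P\in\mathcal F$.

Both convergence proofs end with the following criterion, which is a form of Csiszár's argument [3].

**Lemma 1.** *Let $q_0,q_1,\dots$ be distributions on a finite set, with $q_0$ positive, and let $\mathcal F$ be a set of distributions. Suppose that*

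*(a) for each $k$, $I(P\|q_0)-I(P\|q_k)$ is finite and is the same for all $P\in\mathcal F$;*

*(b) every cluster point of $(q_k)$ lies in $\mathcal F$.*

*Then $q_k$ converges to the unique I-projection $q^*$ of $q_0$ on $\mathcal F$, and $P\ll q^*$ for all $P\in\mathcal F$.*

*Proof.* Let $q^*$ be a cluster point and let $P\in\mathcal F$. By (a) and (b),

$$I(P\|q_0)=I(P\|q_k)+I(q^*\|q_0)-I(q^*\|q_k).$$

Along a subsequence tending to $q^*$, this gives $I(P\|q_0)=I(P\|q^*)+I(q^*\|q_0)$. So $I(P\|q^*)$ is finite, and $q^*$ is the only minimizer. The sequence thus has just one cluster point, and it converges by compactness. □

### B. The Compensated Update

For each constraint $R_i$, add a binary node $H_i$ with parents $\pi_i$, and include $H_i=1$ in the event $CT$. Let $h_i(s)$ be the probability of $H_i=1$ given $s$. Formula (1) gains the factors $h_i(x_{\pi_i})$. Initially $h_i\equiv1$, so $q_0$ is unchanged.

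At a visit to $R_i$, update $\theta_i$ by (2), exactly as in D-IPFP. Using the same $q$, also set

$$h_i'(s)=\kappa\,h_i(s)\,N(s)\,e^{-d(l)},\qquad d(l)=I\big(R_i(\cdot\mid l)\,\big\|\,q(\cdot\mid l)\big). \tag{4}$$

Here $d(l)=\infty$ if $q(l)=0$, and the constant $\kappa>0$ makes $\max_s h_i'(s)=1$.

**Theorem 2.** *For every consistent input, every cyclic order and all initial values $p_i\in(0,1)$, the compensated procedure (2), (4) is well defined, and $q_k$ converges to the unique I-projection $q^*$ of $q_0$ on $\mathcal E$. Moreover, $q^*(l)>0$ and $q^*(v\mid l)=R_i(v\mid l)$ for each state $l$ of $L_i$ that has positive probability under some member of $\mathcal E$.*

### C. Convergence Proof of the Compensated Procedure

First we examine one step. The normalizer $N(s)$ cancels in the product $\theta_i'h_i'$, so the step replaces $q$ by

$$q'(x)=\frac{q(x)\,\rho(v,l)\,e^{-d(l)}}{Z},\qquad Z=\sum_l q(l)e^{-d(l)}, \tag{5}$$

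where $v,l$ are read from $x$. To check that this is well defined, suppose that $P\ll q$ satisfies $R_i$. If $P(x)>0$, then $R_i(\cdot\mid l)=P(\cdot\mid l)\ll q(\cdot\mid l)$, so $d(l)<\infty$ and $\rho(v,l)>0$. Hence $Z>0$, the constant $\kappa$ exists, and $P\ll q'$. Summing (5) gives $q'(v,l)=R_i(v\mid l)\,q(l)e^{-d(l)}/Z$. Thus $q'$ is a distribution and satisfies $R_i$.

By the definition of $d(l)$,

$$I(P\|q)-I(P\|q')=\sum_{l:\,P(l)>0}P(l)\Big(\sum_vR_i(v\mid l)\log\rho(v,l)-d(l)\Big)-\log Z=-\log Z .$$

The choice $P=q'$ shows that $-\log Z=I(q'\|q)$. Therefore

$$I(P\|q)-I(P\|q')=I(q'\|q). \tag{6}$$

Second, every $P\in\mathcal E$ has $P\ll q_0$, so by induction every step is defined and $P\ll q_k$. Adding (6) over the steps gives

$$I(P\|q_0)-I(P\|q_k)=\sum_{j=1}^k I(q_j\|q_{j-1}). \tag{7}$$

The right side does not involve $P$, which is condition (a) of Lemma 1.

Finally, the sums in (7) are bounded by $I(P\|q_0)$. Pinsker's inequality then gives $\|q_k-q_{k-1}\|\to0$. Each constraint is a closed condition and is satisfied by one of $q_{k+1},\dots,q_{k+m}$. Every cluster point therefore lies in $\mathcal E$, which is condition (b). Lemma 1 gives the limit, and the last assertion follows from $P\ll q^*$. □

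### D. Discussion of the Compensated Procedure

A compensated step needs the same inference as a D-IPFP step, namely $q(V_i,L_i)$. It writes one additional table indexed by $\pi_i$. Section II.B shows why the representation has to be enlarged in general.

If each class has at most one parent, the added nodes can be removed after any step. A factor $h_i$ is then a function of a single class $U$. Multiply it into the CPT of $U$ and normalize the rows, keeping the old row where the sum is zero. The row sums form a factor on the parent of $U$. Repeating this up to a root leaves a constant, which cancels in (1).

As in the argument of [1], convergence concerns the conditional distributions $q_k$. The tables need not have a usable limit. For disjoint roots $A,B$ with $P(A)=P(B)=1/2$, both procedures perform $w_A\leftarrow1+w_B$ and $w_B\leftarrow1+w_A$. Here $q_k$ converges, but the limiting tables give $CT$ probability zero.

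## IV. UNMODIFIED D-IPFP ON TREES

### A. Local Relations

Call a logical relation *local* if the classes in it are all roots, or all lie in a set formed by one class and its children. Disjointness of siblings is local. So is the statement that a class is the union of its children.

**Theorem 3.** *Suppose that each class has at most one parent and every logical relation is local. Suppose that the input is consistent and gives each class one constraint, with $L_i=\pi_i$ and $0<r_i<1$. Then, for every cyclic order and all initial values $p_i\in(0,1)$, the D-IPFP sequence $q_k$ converges to the unique I-projection of $q_0$ on $\mathcal E$.*

Neither structural hypothesis can be dropped. The example of Section II.A violates only locality, and that of Section II.C violates only the single-parent condition.

### B. Convergence Proof of D-IPFP on Trees

For $P\in\mathcal E$, the marginal $P(V_i=1)$ is the product of the numbers $r_j$ along the path from the root to $V_i$. It follows that $S$ contains both states of $V_i$ with its parent, if any, true. Hence (3) always applies, and every $p_i$ stays in $(0,1)$. Let $t_k$ be the factor in (3) at step $k$. The main task is to prove $t_k\to1$.

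First we isolate one group of siblings. Let $G$ be the set of children of a class $U$, and let $\mu_k$ be their distribution under $q_k$ given $U=1$. The roots also form a group, with no conditioning. By locality, summing (1) over the other classes gives

$$\mu_k(y)\;\propto\;\prod_{i\in G}(w_i\zeta_i)^{y_i},\qquad y\in T. \tag{8}$$

Here $T$ is the fixed set of states of $G$ allowed by the relations of this group. The number $\zeta_i>0$ is the sum, over the allowed states of the strict descendants of $V_i$ when $V_i=1$, of the product of their CPT entries. When $V_i=0$, those descendants are all false and contribute the factor 1.

Let $\mathcal M$ be the family of distributions on $T$ proportional to $\prod_{i\in G}c_i^{y_i}$ with all $c_i>0$. Put

$$\varepsilon(\mu)=\max_{i\in G}|\mu(y_i=1)-r_i| .$$

The set $\mathcal F$ of all distributions on $T$ with $\varepsilon=0$ is compact, and it is nonempty by consistency. Let $\mu^*$ be an I-projection of $\mu_0$ on it. For $\mu\in\mathcal M$, the function $\log(\mu/\mu_0)$ is affine in $y$, so it has the same expectation under all members of $\mathcal F$. By Lemma 1, every sequence in $\mathcal M$ with $\varepsilon\to0$ converges to $\mu^*$. Consequently, for each $\eta>0$ there is $\delta>0$ such that

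$$\mu\in\mathcal M,\quad I(\mu^*\|\mu)\ge\eta\quad\Longrightarrow\quad\varepsilon(\mu)\ge\delta. \tag{9}$$

Second, we show that $t_k\to1$ along the steps that visit $G$. By induction from the leaves, assume this for all groups below $G$. Put $\Psi_k=I(\mu^*\|\mu_k)$. There are three kinds of steps.

- A step in $G$ rescales the events $y_i=1$ and $y_i=0$ to probabilities $r_i$ and $1-r_i$. This is (5), applied to $\mu_{k-1}$ with no conditioning variables. By (6), it lowers $\Psi$ by at least $\frac12\|\mu_k-\mu_{k-1}\|^2$.
- A step below $G$ multiplies the entries of one CPT by factors between $1/t_k$ and $t_k$. It therefore multiplies one $\zeta_i$ by such a factor. Each $\log\mu(y)$ changes by at most $|\log t_k|=o(1)$, so $\mu$ and $\Psi$ change by $o(1)$.
- Any other step leaves (8) unchanged.

Every member of $G$ is fitted during steps $k+1,\dots,k+m$, so these steps move $\mu$ through a total distance of at least $\varepsilon(\mu_k)$. Steps of the first kind account for all but $o(1)$ of that distance. The Cauchy–Schwarz inequality gives

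$$\Psi_{k+m}\le\Psi_k-\frac{\varepsilon(\mu_k)^2}{2m}+o(1). \tag{10}$$

Fix $\eta>0$ and let $k$ be large. By (9) and (10), $\Psi_k\ge\eta$ implies $\Psi_{k+m}\le\Psi_k-\delta^2/(4m)$, while $\Psi_k<\eta$ implies $\Psi_{k+m}<2\eta$. In each residue class modulo $m$, therefore, $\Psi_k$ eventually falls below $\eta$ and afterwards stays below $2\eta$. So $\Psi_k\to0$ and $\mu_k\to\mu^*$. Since $0<r_i<1$, formula (3) gives $t_k\to1$ along the steps in $G$. This completes the induction.

Finally, we have shown that $q_k(V_i=1\mid\pi_i\text{ true})\to r_i$ for every $i$. Every cluster point of $q_k$ thus lies in $\mathcal E$. On $S$,

$$\log\theta_i(x_i\mid x_{\pi_i})=x_i\log p_i+(x_U-x_i)\log(1-p_i),$$

where $U$ is the parent of $V_i$, and $x_U=1$ for a root. Hence $\log(q_k/q_0)$ is affine in $x$. All members of $\mathcal E$ have the same one-variable marginals, so they give this function the same expectation. Both conditions of Lemma 1 hold, and the theorem follows. □

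## V. CONCLUSION, RELATED WORK AND DISCUSSION

The convergence theorem of [1] fails even when the input has a unique solution that the network represents. Its conclusion for $q_k$ holds for every consistent input once the normalizer is compensated as in (4). It holds for the original procedure under the tree, locality and input hypotheses of Theorem 3.

The closest earlier analysis is that of Peng and Ding [4]. For a version of D-IPFP with joint constraints and no control nodes, they observe that normalization prevents a step from being an I-projection on the given constraint. They also show that the limit need not be the I-projection. Section II.C is an instance of the same phenomenon. Their D-IPFP convergence statement concerns a single constraint, and we make no claim about it. Conflicts between constraints and network structure, as in Section II.B, are studied by Sun [5]. Cycling of IPFP on inconsistent input is well known [6]. The cycle in Theorem 1 involves neither kind of inconsistency.

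At the level of distributions, the method behind Theorem 2 is classical. Update (5) is the I-projection on one conditional constraint. Identity (6), its summation and the cluster-point argument follow Csiszár [3], and we have written them out to keep the proof self-contained. Conditional constraints were treated by Bock [7] and Cramer [8], and Rödder and Meyer [9] use successive relative-entropy projections for probabilistic rules. The nodes $H_i$ are Pearl's virtual evidence [10], which Pan, Peng and Ding [11] combined with IPFP. Our addition in Section III is the observation that (4) turns the unchanged table update (2) into this exact projection. We know of no earlier version of Theorem 1 or Theorem 3.

Theorem 3 gives only a sufficient condition. It does not cover the worked example of [1], where "Man" and "Woman" each have two parents, although Theorem 2 applies there to the compensated procedure. We leave open a characterization of the ontologies on which unmodified D-IPFP always converges.
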